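\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,booktabs,natbib,enumitem}
\usepackage{amsmath,amssymb,amsthm}
\setlist[enumerate]{label={\rm(\roman*)}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\F}{\mathcal F}
\newcommand{\indi}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\deferred}{\noindent The proof is in the appendix.\medskip}

\title{Rare or Impossible? Preemption after Attrition\\
in the Steg--Thijssen Duopoly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the equilibrium that Steg and Thijssen (2015) construct for a switching
duopoly, a war of attrition can be followed by preemption. This has positive
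probability under Brownian noise and is impossible without noise. We study how
far their result can be strengthened. Multiply both volatilities by $\eps$, and
assume that the new market grows, at least as fast as the old one. For every
positive initial state with a strict second-mover advantage we find the
asymptotics of the preemption probability as $\eps\to0$. Either it tends to one,
or it is equivalent to an explicit constant times a power of $\eps$, or its
logarithm is equivalent to an explicit negative multiple of $1/\eps$ or of
$\eps^{-2/3}(\log\frac1\eps)^{-1/3}(\log\log\frac1\eps)^{2/3}$. We also allow
L\'evy noise with bounded jumps that favour the old market. Attrition then leaves
positive mass at the preemption boundary if the noise satisfies Grey's condition
from the theory of branching processes. If it does not, no mass is left wherever
the new market's profit exceeds an explicit threshold. This yields models without
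preemption whose profit processes converge in law to those of a Brownian model.

\medskip\noindent\textbf{Keywords:} Stochastic timing games, preemption, war of
attrition, small noise, L\'evy processes, Grey's condition.

\noindent\textbf{JEL subject classification:} C73, D43, L13

\noindent\textbf{MSC2020 subject classification:} 91A55, 60G40, 60G51, 60F10
\end{abstract}

\section{Introduction}

Two shops sell the same product, and either could pay to switch to another one.
For a while each hopes that its rival will bear the expense. If the new product
becomes profitable enough, however, both want to be the one that sells it. Will
the waiting game last long enough to turn into a race?

\citet{ST} show that the answer depends on uncertainty. In their equilibrium each
firm switches at a rate that becomes infinite as the second-mover advantage
vanishes. With deterministic profits this rate is not integrable, so a war of
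attrition that has begun always ends before the race. When profits are geometric
Brownian motions the rate is integrable, and preemption has positive probability
(their Proposition~4.11). This is the main contrast they draw between the two
models. Their proof gives no lower bound on the probability, and it does not
identify the property of the noise that is needed.

We first give sharp lower bounds in their model. Let $p(\eps)$ be the probability
of preemption when both volatilities are multiplied by $\eps$. As in their
deterministic analysis, we assume that the new market grows, and at least as fast
as the old one. Starting from positive profits and a strict second-mover
advantage, there are exactly four regimes as $\eps\to0$
(Theorem~\ref{thm:main}).
\begin{enumerate}
\item If the deterministic path reaches preemption without attrition, then
$p(\eps)\to1$.
\item If it reaches preemption after a phase of attrition, then
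$p(\eps)\sim C\eps^{4\theta}$. Here $\theta$ is the cost of waiting divided by the
speed at which the second-mover advantage shrinks, both taken at the crossing
point.
\item If both markets have the same growth rate and initial profit, then
\[
-\log p(\eps)\sim
C\eps^{-2/3}\bigl(\log\tfrac1\eps\bigr)^{-1/3}\bigl(\log\log\tfrac1\eps\bigr)^{2/3}.
\]
\item If the growth rates agree and the old market is ahead, then
$-\log p(\eps)\sim C/\eps$.
\end{enumerate}
All constants are explicit. In none of these cases is preemption as rare as a
large deviation of the state over a fixed horizon, whose probability is of order
$e^{-C/\eps^2}$. The exponent in (ii) can be arbitrarily small, so the
deterministic prediction can be approached extremely slowly.

We then ask which noise suffices. Steg and Thijssen expect their results to
extend to other payoff processes, and \citet{Steg} proves that the equilibrium
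does. The survival of preemption need not. For L\'evy noise with bounded jumps
that favour the old market, an integral test known as Grey's condition decides
whether it survives above an explicit profit threshold
(Theorem~\ref{thm:grey}). Unbounded variation is not enough, and neither is being
close in law to Brownian motion.

The classical deterministic analyses of preemption and attrition are those of
\citet{FT} and \citet{HWW}, and the stochastic equilibrium concept is due to
\citet{RS}. Later work constructs or classifies mixed equilibria, for instance
for asymmetric wars of attrition \citep{DGM} and for multiplayer preemption
\citep{CO}. We know of no earlier estimate of the probability of passing from
attrition to preemption, apart from the positivity result and the simulation of
Steg and Thijssen.

Our main tool comes from branching processes. If a L\'evy process $Z$ has no
negative jumps, the integral of $1/Z$ up to its first zero is the extinction time
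of a continuous-state branching process \citep{Lamperti,CLU}. \citet{Grey} found
its law and the criterion for its finiteness, and \citet{LZ} treat more general
integrands. For the logarithmic growth of subcritical extinction times see
\citet{JKS}. In the game the second-mover advantage is not a L\'evy process, and
the attrition rate involves an unknown free boundary. We therefore turn Grey's
formula into a comparison lemma and bound the rate without locating the boundary.
Regime (iv) instead uses exponential test functions of the kind familiar from
\citet{Agmon}.

Section~\ref{sec:model} sets up the model, Section~\ref{sec:informal} explains the
rates informally and Section~\ref{sec:formal} derives them.
Section~\ref{sec:example} evaluates them for the parameters of Steg and Thijssen.
Section~\ref{sec:jumps} contains the integral test, and Section~\ref{sec:concl}
concludes. The longer proofs are in the appendix.

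\section{A Switching Duopoly with General Noise}\label{sec:model}

The monopoly profits in the old and the new market follow
\[
\frac{dX_t}{X_{t-}}=\mu_X\,dt+\eps\,dN^X_t,\qquad
\frac{dY_t}{Y_{t-}}=\mu_Y\,dt+\eps\,dN^Y_t,\qquad \eps\in(0,1].
\]
Here $(N^X,N^Y)$ is a centred L\'evy process, not identically zero, which
generates the (augmented) filtration. Its Gaussian part is
$(\sigma_XB^X,\sigma_YB^Y)$, with $\sigma_X,\sigma_Y\ge0$ and correlation
$|\rho|<1$. Its L\'evy measure $\nu$ is carried by
$[0,\frac12]\times[-\frac12,0]$, so jumps are good news for the old market and bad
news for the new one. The model of \citet{ST} is the \emph{Brownian case}
$\nu=0$, $\sigma_X,\sigma_Y>0$.

Let $r$ be the discount rate, $I>0$ the switching cost, and $c_0,c_A,c_B$ the
running costs in duopoly and in the old and new monopoly. Put
\[
\hat X=\frac{X}{r-\mu_X},\quad \hat Y=\frac{Y}{r-\mu_Y},\quad
a=\frac{c_B-c_A}{r}+I,\quad \bar y=c_B-c_0+rI,
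\]
and let $Z=\hat X-\hat Y+a$. Up to a common constant, the payoffs from switching
first, from staying and from switching simultaneously are
\[
L_t=e^{-rt}(\hat Y_t-\bar y/r),\qquad F_t=L_t+e^{-rt}Z_t,\qquad M_t=-e^{-rt}I.
\]
Thus $Z$ is the second-mover advantage, and the preemption region is
$\cP=\{Z<0\}$. We keep the assumptions $a\ge0$ and $c_A\le c_0+rI$ of Steg and
Thijssen, the second of which gives $F\ge M$. Throughout the paper we also assume
\begin{equation}\label{eq:standing}
0<\mu_Y<r,\qquad \mu_X\le\mu_Y,\qquad X_0,\,Y_0,\,Z_0>0.
\end{equation}

Let $\tau=\inf\{t:Z_t\le0\}$ and $\tau_\cP=\inf\{t:Z_t<0\}$. These times agree
a.s.\ in the Brownian case. As $Z$ has no negative jumps,
$F_{\tau_\cP}=L_{\tau_\cP}$. By quasi-left-continuity the times
$\tau_j=\inf\{t:Z_t\le1/j\}$ increase to $\tau$, and $(X,Y)$ is continuous at
$\tau$ on $\{\tau<\infty\}$.

Let $U$ be the Snell envelope of $L_{\cdot\wedge\tau_\cP}$ and $D$ its
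compensator, the predictable nondecreasing process with $D_0=0$ that makes $U+D$
a martingale. There is a subgame perfect equilibrium in which, before $\tau$, the
firms switch independently with hazard
\begin{equation}\label{eq:H}
dH_t=\frac{dD_t}{F_t-L_t}.
\end{equation}
In the Brownian case this is Theorem~4.12 of \citet{ST}. In general it is the
equilibrium of \citet[Theorems~5.3 and~7.3]{Steg}. That construction requires
$L,F,M$ to be adapted, right-continuous and of class (D), and $\min(L,F)$ to be
upper semicontinuous from the left in expectation. These properties hold here
because the processes are quasi-left-continuous and, for $q>1$ close to one,
$(e^{-rt}X_t)^q$ and $(e^{-rt}Y_t)^q$ are supermartingales tending to zero.

All our results concern this equilibrium. The \emph{preemption probability} is the
probability that the state reaches $\partial\cP$ before either firm has switched:
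\[
p(\eps)=E\bigl[e^{-2H_\tau};\,\tau<\infty\bigr].
\]

\section{An Informal Preview of the Results}\label{sec:informal}

The arguments of this section are heuristic and are not used in the proofs.

Near $\partial\cP$, pretend that the cost of waiting is a constant $k$ and that
$Z$ is a Brownian motion with drift $-v$ and volatility $\eps s$, started at $z$.
The hazard is $k/Z$. Without noise, both firms are still waiting when $Z$ has
fallen to $z'$ with probability $(z'/z)^{2\theta}$, where $\theta=k/v$. Noise
takes over from the drift at distance $\chi=\eps^2s^2/(2v)$ from the boundary,
which suggests the order $\eps^{4\theta}$. More precisely, Lamperti's time change
shows that $H_\tau$ has the law of $\theta\log(1+z/(\chi\mathbf e))$, with
$\mathbf e$ a unit exponential variable. Hence
$E[e^{-2H_\tau}]\approx\Gamma(1+2\theta)(\chi/z)^{2\theta}$.

If both markets grow at rate $\mu$ and the old one is ahead, no drift leads to
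$\cP$. Moving $\log(X/Y)$ by a fixed amount in time $t$ costs about $1/(\eps^2t)$
in log-probability, and surviving that long costs about $t$. The best compromise
is of order $1/\eps$.

If the markets start level, the relative advantage $Z/\hat Y$ of the deterministic
model decays like $e^{-\mu t}$ without reaching zero. It equals $\delta$ at time
$T\approx\mu^{-1}\log(1/\delta)$. A fluctuation that closes this gap costs about
$\delta^2/(\eps^2T)$. The state then crosses at speed $\mu\delta$, and by the
formula above survival costs about $\delta^{-1}\log(\delta^3/\eps^2)$. The two
costs balance at $\delta^3\approx\eps^2T\log T$, which explains the iterated
logarithm.

\section{Formal Analysis of the Preemption Probability}\label{sec:formal}

We write $C$ for positive constants that may change from line to line. In
asymptotic statements they do not depend on $\eps$.

\subsection{Attrition Rates and a Comparison Lemma}

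The drift of $L$ is $-e^{-rt}(Y_t-\bar y)\,dt$. Let $\beta>1$ solve
$E[(Y_1/Y_0)^\beta]=e^r$, and put
\[
y^*=\frac{\beta}{\beta-1}\,\frac{r-\mu_Y}{r}\,\bar y^+,\qquad
\bar y_\eps=\frac{y^*}{1-\eps/2}.
\]
We have $\beta\le r/\mu_Y$ by Jensen's inequality, and $\beta\to r/\mu_Y$ as
$\eps\to0$. Hence $\bar y_\eps\ge\bar y^+$ and $\bar y_\eps\to\bar y^+$.

\begin{lemma}\label{lem:rate}
Before $\tau$ we have $dH_t=k_t\,dt/Z_t$, where
\[
\indi{Y_t>\bar y_\eps}(Y_t-\bar y)\le k_t\le(Y_t-\bar y)^+.
\]
\end{lemma}

\deferred

Nothing else about the constrained stopping problem will be needed. The noise
enters through $\Psi(x,y)=\log E[e^{-xN^X_1+yN^Y_1}]$. For $x,y>0$,
\[
\Psi(x,y)=\tfrac12\bigl(\sigma_X^2x^2-2\rho\sigma_X\sigma_Yxy+\sigma_Y^2y^2\bigr)
+\int\phi(xu-yw)\,\nu(du,dw)>0,
\]
where $\phi(u)=e^{-u}-1+u$. For any real $n\ge1$,
\begin{equation}\label{eq:scale}
\Psi(x',y')\le\Bigl(1+\frac{1+|\rho|}{1-|\rho|}(n^2-1)\Bigr)\Psi(x,y)
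\quad\text{if }\ \frac{x'}x,\frac{y'}y\in\Bigl[\frac1n,n\Bigr].
\end{equation}
For the Gaussian part this follows by comparing the three monomials. For the jump
part it holds because $\phi$ increases and $\phi(u)/u^2$ decreases on $(0,\infty)$.
We say that the noise satisfies \emph{Grey's condition} if
\begin{equation}\label{eq:grey}
\int_1^\infty\frac{d\lambda}{\Psi(\lambda,\lambda)}<\infty. \tag{G}
\end{equation}
It does so in the Brownian case.

A process $W$ has \emph{local exponent} $\psi^W_t$ if $e^{-\lambda W_t}$ has drift
$\psi_t^W(\lambda)e^{-\lambda W_t}dt$ for every $\lambda>0$. By It\^o's formula,
\begin{equation}\label{eq:psiZ}
\psi^Z_t(\lambda)=(\mu_Y\hat Y_t-\mu_X\hat X_t)\lambda
+\Psi(\eps\lambda\hat X_t,\eps\lambda\hat Y_t).
\end{equation}
In the Brownian case with $\mu_X=\mu_Y=\mu$ we also use
$\zeta=\log((\hat X+a)/\hat Y)$. Then $Z=\hat Y(e^\zeta-1)$, and with
$A_t=a/(\hat X_t+a)$ and $s_t^2=2\Psi(1-A_t,1)$,
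\begin{equation}\label{eq:psizeta}
\psi^\zeta_t(\lambda)=\bigl(\mu A_t+O(\eps^2)\bigr)\lambda
+\tfrac12\eps^2s_t^2\lambda^2,\qquad
\dot H_t=\frac{k_t/\hat Y_t}{e^{\zeta_t}-1}.
\end{equation}
The term $O(\eps^2)$ is uniform in the state.

\begin{lemma}\label{lem:comp}
Let $\varphi$ be positive and continuous on $(0,\infty)$, with
$\int_0^11/\varphi=\infty$ and $\int_1^\infty1/\varphi<\infty$. Define the
continuous decreasing function
\[
f(z)=\int_0^\infty\exp\Bigl(-u-2\int_{u/z}^\infty\frac{d\lambda}{\varphi(\lambda)}\Bigr)du,
\qquad f(0)=1.
\]
Let $W$ be $Z$ or $\zeta$, and let $\sigma_1\le\sigma_2\le\tau$ be stopping times.
If $\psi^W_t\le W_t\dot H_t\,\varphi$ for $\sigma_1<t<\sigma_2$, then
$e^{-2H}f(W)$ is a supermartingale on $[\sigma_1,\sigma_2]$. Under the reverse
inequality it is a submartingale.
\end{lemma}

\begin{proof}
The function $g(\lambda)=\exp(-2\int_\lambda^\infty1/\varphi)$ increases from $0$
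to $1$, and $\varphi g'=2g$. Integration by parts gives
\[
f(z)=\int_0^\infty e^{-\lambda z}g'(\lambda)\,d\lambda
=\frac z2\int_0^\infty e^{-\lambda z}\varphi(\lambda)g'(\lambda)\,d\lambda .
\]
While $W$ is bounded away from zero we may apply the generator under the first
integral. The drift of $e^{-2H}f(W)$ is therefore
\[
e^{-2H_t}\int_0^\infty e^{-\lambda W_t}
\bigl(\psi^W_t(\lambda)-W_t\dot H_t\,\varphi(\lambda)\bigr)g'(\lambda)\,d\lambda\;dt .
\]
The process is bounded, so the claim extends to $\tau$ by dominated convergence.
\end{proof}

For $\varphi(\lambda)=(\lambda+\chi\lambda^2)/\theta'$ we get
$f(z)=\int_0^\infty e^{-u}(1+z/(\chi u))^{-2\theta'}du$. This is at least
$e^{-\theta'}(1+z/(\chi\theta'))^{-2\theta'}$ and at most
$\Gamma(1+2\theta')(\chi/z)^{2\theta'}$. Since $\Gamma(1+x)\le x^x$ for $x\ge1$,
\begin{equation}\label{eq:large}
-\log f(z)=2\theta'\Bigl(\log\frac{z}{\chi\theta'}+O(1)\Bigr)
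\quad\text{uniformly for }\theta'\ge1,\ z\ge\chi\theta'.
\end{equation}

\subsection{Paths that Cross the Preemption Boundary}

Without noise, $(\hat X,\hat Y,Z)$ equals $x_t=\hat X_0e^{\mu_Xt}$,
$y_t=\hat Y_0e^{\mu_Yt}$ and $z_t=x_t-y_t+a$. Let $t_\cP$ be the first zero of $z$.
It is finite unless $\mu_X=\mu_Y$ and $X_0\ge Y_0$. If it is finite, put
\[
v=-\dot z_{t_\cP}=(\mu_Y-\mu_X)x_{t_\cP}+\mu_Ya,\qquad
k=Y_0e^{\mu_Yt_\cP}-\bar y,\qquad \theta=\frac kv .
\]
Here $v>0$, because $\mu_X=\mu_Y$ and $a=0$ would give $z_t=z_0e^{\mu_Yt}>0$. The
deterministic cumulative hazard is
$h(t)=\int_0^t(Y_0e^{\mu_Yu}-\bar y)^+z_u^{-1}du$. If $\theta>0$, then
$\dot h+\theta\dot z/z$ is bounded on $[0,t_\cP)$, and so
\[
K:=\lim_{t\uparrow t_\cP}z_t^{-2\theta}e^{-2h(t)}
=z_0^{-2\theta}\exp\Bigl(-2\int_0^{t_\cP}
\frac{(Y_0e^{\mu_Yt}-\bar y)^++\theta\dot z_t}{z_t}\,dt\Bigr)\in(0,\infty).
\]
Finally, freeze \eqref{eq:psiZ} at the crossing point and define
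\[
\psi^\eps(\lambda)=v\lambda+\Psi(\eps\lambda x_{t_\cP},\eps\lambda y_{t_\cP}),
\qquad \ell(\eps)=\int_1^\infty\frac{v\,d\lambda}{\psi^\eps(\lambda)} .
\]

\begin{proposition}\label{prop:cross}
Suppose that \eqref{eq:grey} holds and $t_\cP<\infty$. Let $\eps\to0$. If
$\theta\le0$, then $p(\eps)\to1$. If $\theta>0$, then
$-\log p(\eps)\sim2\theta\ell(\eps)$. If $\theta>0$ and
$\sqrt\eps\,\ell(\eps)\to0$, then
\[
p(\eps)\sim K\,\Gamma(1+2\theta)\,e^{-2\theta\ell(\eps)}.
\]
\end{proposition}

\deferred

\subsection{The Four Regimes of the Brownian Model}

Put $s^2=2\Psi(1,1)$, and $s_\cP^2=2\Psi(x_{t_\cP},y_{t_\cP})$ if $t_\cP<\infty$.
In the Brownian case $\eps s$ is the volatility of $\log(X/Y)$, and $\eps s_\cP$ is
that of $Z$ at the crossing point.

\begin{theorem}\label{thm:main}
Consider the Brownian case under \eqref{eq:standing} and let $\eps\to0$. Exactly
one of the following cases applies.
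\begin{enumerate}
\item If $t_\cP<\infty$ and $\theta\le0$, then $p(\eps)\to1$.
\item If $t_\cP<\infty$ and $\theta>0$, then
\[
p(\eps)\sim K\,\Gamma(1+2\theta)\Bigl(\frac{s_\cP^2}{2v}\Bigr)^{2\theta}\eps^{4\theta}.
\]
\item If $\mu_X=\mu_Y=\mu$ and $X_0=Y_0$, then
\[
-\log p(\eps)\sim\frac32\left(\frac{6(r-\mu)^2}{\mu s^2}\cdot
\frac{(\log\log\frac1\eps)^2}{\eps^2\log\frac1\eps}\right)^{1/3}.
\]
\item If $\mu_X=\mu_Y=\mu$ and $X_0>Y_0$, then
\[
-\log p(\eps)\sim\frac{4\sqrt{r-\mu}}{s\,\eps}\,\arccos\sqrt{Y_0/X_0}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We have $e^{\ell(\eps)}=1+2v/(\eps^2s_\cP^2)$, so (i) and (ii) follow from
Proposition~\ref{prop:cross}. Cases (iii) and (iv) are proved in the appendix.
\end{proof}

In every case the theorem gives the lower bound
\[
\liminf_{\eps\to0}\ \eps\log p(\eps)\ \ge\ -\frac{2\pi\sqrt{r-\mu_Y}}{s}.
\]
It depends neither on the costs nor on the initial state. Letting
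$X_0/Y_0\to\infty$ in (iv) shows that $2\pi$ is the best such constant.

\section{A Numerical Example}\label{sec:example}

The base case of \citet{ST} has $r=0.1$, $\mu_X=\mu_Y=0.04$,
$\sigma_X=\sigma_Y=0.25$, $\rho=0.4$, $\bar y=11.5$ and $a=105$. The preemption
boundary is $Y=X+6.3$, and $s^2=0.075$. For $X_0<Y_0$ we find $v=4.2$ and
\[
\theta=\frac1{4.2}\Bigl(\frac{6.3}{1-X_0/Y_0}-11.5\Bigr),
\]
so every positive exponent occurs. Table~\ref{tab} evaluates
Theorem~\ref{thm:main} along the line $Y_0=8$, which meets all four regimes.

\begin{table}[ht]
\centering
\begin{tabular}{ccl}
\toprule
$X_0$ & Regime & Behaviour as $\eps\to0$\\
\midrule
$3$ & (i) & $p\to1$\\
$4$ & (ii) & $p\sim C\eps^{22/21}$\\
$6$ & (ii) & $p\sim C\eps^{274/21}$\\
$8$ & (iii) & $-\log p\sim\frac32(7.2)^{1/3}\,\eps^{-2/3}
(\log\frac1\eps)^{-1/3}(\log\log\frac1\eps)^{2/3}$\\
$16$ & (iv) & $-\log p\sim\pi\sqrt{0.8}\,/\eps$\\
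\bottomrule
\end{tabular}
\caption{Asymptotic preemption probabilities for $Y_0=8$.}\label{tab}
\end{table}

The deterministic model rules out preemption in each of the last four rows. That
prediction is far more robust to noise at $(6,8)$, the starting point used by Steg
and Thijssen, than at $(4,8)$. Asymptotically, halving the volatilities divides
$p$ by more than $8000$ at the first point and by about $2$ at the second.

\section{Differences between Brownian and Jump Models}\label{sec:jumps}

We now fix $\eps$ and return to the general noise of Section~\ref{sec:model}. The
mass that each firm has left at the preemption boundary is $e^{-H_\tau}$.

\begin{theorem}\label{thm:grey}
Let the noise be as in Section~\ref{sec:model} and assume \eqref{eq:standing}.
\begin{enumerate}
\item If \eqref{eq:grey} holds, then $H_\tau<\infty$ a.s.\ on $\{\tau<\infty\}$.
\item If \eqref{eq:grey} fails, then $H_\tau=\infty$ a.s.\ on
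$\{\tau<\infty,\ Y_\tau>\bar y_\eps\}$. In particular, $p(\eps)=0$ if
$(r-\mu_Y)a\ge\bar y_\eps$, which holds whenever $\bar y\le0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Lambda_t=\int_0^tdu/Z_u$. On $\{\tau<\infty\}$ the process $k_t$ is bounded
on $[0,\tau)$. It is bounded away from zero near $\tau$ if $Y_\tau>\bar y_\eps$.
Also $Y_\tau>(r-\mu_Y)a$. So it suffices to decide whether $\Lambda_\tau$ is finite.

Write $\psi(\lambda)=\Psi(\lambda,\lambda)$. By convexity, $\psi(\lambda)/\lambda$
is nondecreasing. Let $\sigma_n$ be the minimum of $n$ and the exit time of
$(\hat X,\hat Y)$ from $(1/n,n)^2$, so that $\sigma_n\to\infty$. By
\eqref{eq:scale} and \eqref{eq:psiZ}, there is a constant $C$, depending on $n$ and
$\eps$, such that before $\sigma_n$
\[
\psi(\lambda)/C-C\lambda\le\psi^Z_t(\lambda)\le C(\lambda+\psi(\lambda)).
\]
For a positive $C^1$ function $q$, the process $V_t=\exp(-q(\Lambda_t)Z_t)$ has drift
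\[
\bigl(\psi^Z_t(q(\Lambda_t))-q'(\Lambda_t)\bigr)V_t\,dt .
\]

(i) Here $\psi(\lambda)/\lambda\to\infty$, so $\psi^Z_t\ge\psi/(2C)$ on some
interval $[\lambda_0,\infty)$. The solution of $q'=\psi(q)/(2C)$,
$q(0)=\lambda_0$, explodes at a finite argument $l$. On $\{\tau_j<\sigma_n\}$,
restart $\Lambda$ from zero at $\tau_j$. Then $V$ is a $[0,1]$-valued submartingale
with initial value at least $e^{-\lambda_0/j}$, up to the first of $\tau$,
$\sigma_n$ and the time at which the restarted clock reaches $l$. On
$\{\tau<\sigma_n,\Lambda_\tau=\infty\}$ the last of these times comes strictly
first, and $V$ tends to zero there. This event therefore has probability at most
$1-e^{-\lambda_0/j}$. Let $j\to\infty$ and then $n\to\infty$.

(ii) We have $\psi^Z_t\le C'\psi$ on $[1,\infty)$ for some $C'$. For $\lambda\ge1$
the solution of $q'=C'\psi(q)$, $q(0)=\lambda$, does not explode. It makes $V$ a
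supermartingale up to $\tau_j\wedge\sigma_n$. On
$\{\tau<\sigma_n,\Lambda_\tau<\infty\}$ we have $V_{\tau_j}\to1$, so by Fatou's
lemma this event has probability at most $e^{-\lambda Z_0}$. Let
$\lambda\to\infty$ and then $n\to\infty$.
\end{proof}

\begin{example}[Almost Brownian noise without preemption]
Take $\eps=1$, $\bar y\le0$, constants $b_X,b_Y>0$ and independent unit Poisson
processes $\Pi^1,\Pi^2$. For large $n$ let
\[
N^X_t=b_X\frac{\Pi^1_{nt}-nt}{\sqrt n},\qquad
N^Y_t=-b_Y\frac{\Pi^2_{nt}-nt}{\sqrt n}.
\]
Then $\Psi(\lambda,\lambda)$ grows linearly, so $p=0$. As $n\to\infty$, the
profits converge in law to those of the Brownian case with volatilities $b_X,b_Y$
and $\rho=0$, where $p>0$.
\end{example}

\begin{example}[Unbounded variation]
Let $N^Y=0$, and let $N^X$ have no Gaussian part and L\'evy density
$u^{-1-\alpha}$ on $(0,\frac12)$, where $1\le\alpha<2$. Its paths have unbounded
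variation. For $\alpha=1$ we have $\Psi(\lambda,\lambda)\sim\lambda\log\lambda$,
and \eqref{eq:grey} fails. For $\alpha>1$ we have
$\Psi(\lambda,\lambda)\asymp\min(\lambda^2,\lambda^\alpha)$, and \eqref{eq:grey}
holds. If $t_\cP<\infty$ and $\theta>0$, then
$\ell(\eps)=\frac{\alpha}{\alpha-1}\log\frac1\eps+O(1)$, so
Proposition~\ref{prop:cross} gives
\[
p(\eps)\asymp\eps^{2\theta\alpha/(\alpha-1)}.
\]
The exponent tends to its Brownian value as $\alpha\to2$ and to infinity as
$\alpha\to1$.
\end{example}

\section{Concluding Remarks}\label{sec:concl}

The fine structure of the noise decides whether preemption can follow attrition.
When it can and the deterministic path crosses the boundary, the economic
parameters enter the leading order of $\log p$ in the Brownian case only through
$\theta$. This ratio is computed in the deterministic model, and it tells how much
that model's prediction can be trusted.

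We have not treated other equilibria, a new market that fails to grow or grows
more slowly than the old one, or jumps into the preemption region. In cases (iii)
and (iv) of Theorem~\ref{thm:main} we have found only the logarithmic asymptotics.

\appendix
\section{Appendix: Proofs}

\begin{proof}[\bf Proof of Lemma~\ref{lem:rate}]
Stop $L$ at $\tau_\cP$. Let $J_t=\int_0^{t\wedge\tau_\cP}e^{-ru}(Y_u-\bar y)\,du$,
and define $J^+$ likewise with $(Y_u-\bar y)^+$. Then $L+J$ is a uniformly
integrable martingale. For $t<t'$ and a stopping time $\sigma\ge t$,
\[
E[L_\sigma\mid\F_t]\le E[L_{\sigma\vee t'}+J^+_{t'}-J^+_t\mid\F_t]
\le E[U_{t'}+J^+_{t'}-J^+_t\mid\F_t].
\]
Hence $U+J^+$ is a submartingale. By uniqueness of the Doob--Meyer decomposition,
$J^+-D$ is nondecreasing. So $dD_t=e^{-rt}k_t\,dt$ with
$0\le k_t\le(Y_t-\bar y)^+$, and \eqref{eq:H} becomes $dH_t=k_t\,dt/Z_t$.

Dropping the constraint $\tau_\cP$ gives $0\le U_t-L_t\le e^{-rt}w(Y_t)$, where
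\[
w(y)=\sup_\sigma E\Bigl[\int_0^\sigma e^{-ru}(\bar y-Y_u)\,du\Bigm|Y_0=y\Bigr]
\]
is nonincreasing. If $\bar y\le0$, then $w=0$. If $\bar y>0$, a multiple of
$y^\beta$ dominates $y/(r-\mu_Y)-\bar y/r$ and touches it at $y^*$. As
$e^{-rt}Y_t^\beta$ is a positive martingale, $w(y^*)=0$. In both cases $U_t=L_t$
whenever $Y_t\ge y^*$.

For rational $t$, on $\{Y_t>\bar y_\eps\}$ let $\sigma$ be the next time at which
$Y\le\bar y_\eps$. The bound on the jumps gives $Y\ge y^*$ on $[t,\sigma]$. On this
interval the martingale $U-L+D-J$ equals $D-J$, which is continuous and of finite
variation, hence constant. Such intervals cover almost all times at which
$Y>\bar y_\eps$. Thus $k_t=Y_t-\bar y$ at almost all such times before $\tau$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:cross}]
\emph{Step 1: Frozen coefficients.} Since $\phi(u)\le u^2/2$, we have
$0\le1/\lambda-v/\psi^\eps(\lambda)\le C\eps^2$. Hence $\ell=\ell(\eps)\to\infty$, and
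\[
\Bigl|\int_1^q\frac{v\,d\lambda}{\psi^\eps(\lambda)}-\log q\Bigr|\le C\eps^2(1+q)
\qquad(q>0).
\]
Splitting the integral for $\ell$ at $R/\eps$ and using \eqref{eq:scale} gives
$\eps\ell\le\eps\log(R/\eps)+C\int_R^\infty dq/\Psi(q,q)$ for every $R\ge1$. So
$\eps\ell\to0$.

Let $f_{\theta'}$ be the function of Lemma~\ref{lem:comp} for
$\varphi=\psi^\eps/(v\theta')$. The display above, with $q=u/z$, yields
\begin{equation}\label{eq:f}
f_{\theta'}(z)=(1+o(1))\,\Gamma(1+2\theta')\,(ze^{\ell})^{-2\theta'},
\end{equation}
uniformly for $z\ge\eps$ and bounded $\theta'>0$.

\emph{Step 2: Concentration.} For $\kappa\in(0,1]$ let $\sigma$ be the first time at
which $|\hat X_t-x_t|+|\hat Y_t-y_t|>\kappa$. For every $n$ there is $C_n$ with
\begin{equation}\label{eq:conc}
P(\sigma\le t_\cP+1)\le C_ne^{-n\kappa/\eps}.
\end{equation}
Indeed, $\log(\hat X_t/x_t)$ is a L\'evy process with cumulant function
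\[
\tfrac12\eps^2\sigma_X^2q(q-1)+\int\bigl((1+\eps u)^q-1-q\eps u\bigr)\,\nu(du,dw).
\]
For fixed $n'$ this is bounded in $\eps$ at $q=\pm n'/\eps$, because the jumps are
bounded. The same holds for $\log(\hat Y_t/y_t)$. On $\{\sigma\le t_\cP+1\}$ one of
these logarithms reaches $\kappa/C$ in absolute value by time $t_\cP+1$. Doob's
inequality for the exponential martingales gives \eqref{eq:conc}.

\emph{Step 3: The case $\theta>0$.} Take $\kappa=\eps\ell$. Put $\eta=\sqrt\eps$ if
$\sqrt\eps\,\ell\to0$, and $\eta=\sqrt\kappa$ otherwise. Either way $\eta\to0$ and
$\kappa/\eta\to0$. Let $t_1=t_\cP-\eta$. For small $\eps$ we have
$\sigma\wedge\tau\le t_\cP+\eta$, because $z_{t_\cP+\eta}+\kappa<0$.

On $[0,t_\cP]$ we have $z_t\ge(t_\cP-t)/C$. On $\{\sigma>t_1\}$, therefore,
$\tau>t_1$ and $Z_{t_1}/z_{t_1}\to1$ uniformly. Moreover, for $t\le t_1$,
\[
\Bigl|\frac{(Y_t-\bar y)^+}{Z_t}-\dot h(t)\Bigr|\le\frac{C\kappa}{(t_\cP-t)^2},
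\]
and this bound integrates to $O(\kappa/\eta)$. By Lemma~\ref{lem:rate}, $k_t$
differs from $(Y_t-\bar y)^+$ by at most $\bar y_\eps-\bar y^+=o(1)$. As $k>0$, the
two agree before $\sigma\wedge\tau$ in a fixed neighbourhood of $t_\cP$. Hence
$H_{t_1}-h(t_1)\to0$ uniformly on $\{\sigma>t_1\}$.

For $t_1\le t<\sigma\wedge\tau$ the state is within $O(\eta)$ of the crossing point.
So $k_t=k+O(\eta)$, and by \eqref{eq:scale},
$\psi^Z_t(\lambda)=(1+O(\eta))\psi^\eps(\lambda)$ uniformly in $\lambda$. Put
$\theta_\pm=\theta\pm C\eta$ with $C$ large. By Lemma~\ref{lem:comp},
$e^{-2H}f_{\theta_+}(Z)$ is a submartingale and $e^{-2H}f_{\theta_-}(Z)$ a
supermartingale on this interval. Both take values in $[0,1]$ and end at
$e^{-2H_\tau}$ on $\{\sigma>t_\cP+1\}$. With
$p_\pm=E[e^{-2H_{t_1}}f_{\theta_\pm}(Z_{t_1});\sigma>t_1]$, it follows that
\[
p_+-C_ne^{-n\ell}\le p(\eps)\le p_-+C_ne^{-n\ell}.
\]
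By \eqref{eq:f}, the definition of $K$ and $\eta\log\eta\to0$,
\[
p_\pm=(1+o(1))\,K\,\Gamma(1+2\theta)\,e^{-2\theta\ell\mp2C\eta\ell}.
\]
Choose $n>2\theta+1$. The logarithmic claim follows because $\eta\to0$. If
$\sqrt\eps\,\ell\to0$, then $\eta\ell\to0$, and the sharp claim follows.

\emph{Step 4: The case $\theta\le0$.} Take $\kappa=\sqrt{\eps/\ell}$, so that
$\kappa/\eps\to\infty$ and $\kappa\ell\to0$. Fix a small $\eta>0$ and again let
$t_1=t_\cP-\eta$. Now $\sigma\wedge\tau\le t_\cP+C\kappa$, and before this time
$k_t\le(Y_t-\bar y)^+\le C\kappa$. Thus $H_{t_1}\to0$ uniformly on
$\{\sigma>t_1\}$. For $t_1\le t<\sigma\wedge\tau$ we have $\psi^Z_t\ge\psi^\eps/2$.
The lower bound of Step~3 therefore applies with $\theta_+=2C\kappa/v$ and gives
$p(\eps)\ge p_+-P(\sigma\le t_\cP+1)$. The right side tends to one by
\eqref{eq:f} and \eqref{eq:conc}.
\end{proof}

For the two remaining proofs let $m=r-\mu$ and $\xi=\log(X/Y)\le\zeta$. The process
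$\xi$ is a Brownian motion with volatility $\eps s$ and drift $O(\eps^2)$. Let
$\sigma$ now be the first time at which $|\log(X_t/X_0)-\mu t|$ or
$|\log(Y_t/Y_0)-\mu t|$ reaches $\eps^{1/4}(1+t)$. The formula for the probability
that Brownian motion crosses a line gives, for small $\eps$,
\begin{equation}\label{eq:tube}
P(\sigma<\infty)\le4\exp(-\eps^{-3/2}/C).
\end{equation}
This is negligible on all scales below. Before $\sigma$, the ratio $k_t/\hat Y_t$ is
bounded. Moreover $A_t\to0$, $\zeta_t-\xi_t\to0$, $s_t\to s$ and
$k_t/\hat Y_t\to m$ as $t\to\infty$, uniformly on $\{t<\sigma\wedge\tau\}$ and in
small $\eps$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}(iv)]
Let $q(u)=\frac2s\sqrt{m/(e^u-1)}$. Then
\[
\tfrac12s^2q(u)^2=\frac{2m}{e^u-1},\qquad
\int_0^{\xi_0}q(u)\,du=\frac{4\sqrt m}{s}\arccos e^{-\xi_0/2}.
\]
Fix $\gamma\in(0,1)$. In each part we first choose a large $T$ and then let
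$\eps\to0$. On $\{\sigma>T\}$ we have $\xi=\xi_0+o(1)$ on $[0,T]$, so $\tau>T$ and
$H_T$ is bounded by a constant $C_T$.

\emph{Lower bound.} Let $S(u)=(1+\gamma)\int_0^u(q+\gamma)$. It is concave, and
$S'\ge\gamma$. By \eqref{eq:psizeta}, the drift rate of $e^{-S(\zeta)/\eps}$,
divided by its value, is at least
\[
\tfrac12s_t^2S'(\zeta_t)^2-C\eps S'(\zeta_t)
\ge\bigl(\tfrac12s_t^2-C\eps/\gamma\bigr)(1+\gamma)^2q(\zeta_t)^2 .
\]
For large $T$ and small $\eps$ this exceeds $2\dot H_t$ on $[T,\sigma\wedge\tau)$.
So $e^{-2H-S(\zeta)/\eps}$ is a bounded submartingale there. On
$\{\sigma=\tau=\infty\}$ its limit is zero, since either $\zeta$ is unbounded or
$H_\infty=\infty$. Enlarging $T$, we also have $\zeta_T\le\xi_0+\gamma$ on
$\{\sigma>T\}$. Hence
\[
p(\eps)\ge P(\sigma>T)\,e^{-2C_T-S(\xi_0+\gamma)/\eps}-P(\sigma<\infty).
\]
Take logarithms, multiply by $\eps$, and let $\eps\to0$ and then $\gamma\to0$.

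\emph{Upper bound.} Now let $S\in C^2(\mathbb R)$ have $S(0)=0$, with $S'$
compactly supported in $(0,\xi_0)$ and $0\le S'\le(1-\gamma)q$. The relative drift
rate of $e^{-S(\xi)/\eps}$ is $\frac12s^2S'(\xi_t)^2+O(\eps)$ when $\xi_t$ lies in
the support of $S'$, and zero otherwise. In the first case, for large $T$ and
$T\le t<\sigma\wedge\tau$, we have $2\dot H_t\ge(1-\gamma)\frac12s^2q(\xi_t)^2$.
Thus $e^{-2H-S(\xi)/\eps}$ is a supermartingale on this interval for small $\eps$.
We have $S(\xi_\tau)=0$ because $\xi_\tau\le0$, and $S(\xi_T)=S(\xi_0)$ on
$\{\sigma>T\}$. Hence
\[
p(\eps)\le e^{-S(\xi_0)/\eps}+P(\sigma<\infty).
\]
By the choice of $\gamma$ and $S$, the value $S(\xi_0)$ can be made arbitrarily
close to $\int_0^{\xi_0}q$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}(iii)]
Here $\xi_0=0$ and $a=Z_0>0$. Put
\[
T=\frac2{3\mu}\log\frac1\eps,\qquad \delta=(\eps^2T\log T)^{1/3},\qquad
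Q=\frac{\delta^2}{\eps^2T}=\frac{\log T}{\delta}.
\]
Then $Q\to\infty$, $\eps Q\to0$ and $\eps^2T=o(\delta)$. The assertion is equivalent to
\begin{equation}\label{eq:goal}
\lim_{\eps\to0}\frac{-\log p(\eps)}{Q}
=\min_{u>0}\Bigl(\frac{u^2}{2s^2}+\frac{2m}{\mu u}\Bigr)
=\frac32\Bigl(\frac{2m}{\mu s}\Bigr)^{2/3}.
\end{equation}

Without noise, $\zeta_t$ equals $\zeta^0_t=\log(1+ae^{-\mu t}/\hat X_0)$. For fixed
$u>0$ define $t(u)$ by $\zeta^0_{t(u)}=u\delta$. Then $t(u)$ decreases in $u$,
$t(u)\sim T$, and $t(u)-t(u')=O(1)$ for fixed $u,u'$. By the definition of
$\sigma$, uniformly for $t<\sigma$,
\begin{equation}\label{eq:approx}
\begin{aligned}
t\le t(u):&\quad \zeta_t-\xi_t=(1+o(1))\zeta^0_t,\quad A_t\ge(1-o(1))u\delta;\\
t(u)\le t<\tau:&\quad A_t\le(1+o(1))u\delta,\quad s_t=s+o(1),\quad
k_t/\hat Y_t=m+o(1).
\end{aligned}
\end{equation}
For fixed $u,m'>0$ let $f_{u,m'}$ be the function of Lemma~\ref{lem:comp} for
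$\varphi(\lambda)=(\mu u\delta\lambda+\frac12\eps^2s^2\lambda^2)/m'$. Apply
\eqref{eq:large} with $\theta'=m'/(\mu u\delta)$ and
$\chi=\eps^2s^2/(2\mu u\delta)$. Since $\delta/(\chi\theta')\asymp T\log T$, we get
for every fixed $w>0$
\begin{equation}\label{eq:survive}
f_{u,m'}(w\delta)=\exp\Bigl(-\Bigl(\frac{2m'}{\mu u}+o(1)\Bigr)Q\Bigr).
\end{equation}

\emph{Step 1: Approaching the boundary.} Fix $\gamma\in(0,\frac16)$. Let
$\tau'=\inf\{t:\zeta_t\le\gamma\zeta^0_t\}\le\tau$ and
$B(u)=\{\tau'\le t(u),\ \tau'<\sigma\}$. By \eqref{eq:approx}, for small $\eps$,
\begin{equation}\label{eq:xi}
\xi_{\tau'}\le-(1-2\gamma)u\delta\quad\text{on }B(u),
\end{equation}
and $B(u)$ contains $\{\xi_{t(u)}\le-u\delta,\ \sigma=\infty\}$. Gaussian tail
estimates, the reflection principle and \eqref{eq:tube} give
\begin{equation}\label{eq:reach}
(1-2\gamma)^2\frac{u^2}{2s^2}-o(1)\le\frac{-\log P(B(u))}{Q}\le\frac{u^2}{2s^2}+o(1).
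\end{equation}

\emph{Step 2: Upper bound on $p$.} By \eqref{eq:tube} we may restrict attention to
$\{\sigma=\infty\}$. We first discard the paths on which $\zeta$ reaches $\gamma$
between $t(1/\gamma)$ and $\tau$. On $\{\sigma\wedge\tau>t(1/\gamma)\}$ we have
$\zeta_{t(1/\gamma)}\le\gamma/2$ for small $\eps$. From then on, as long as
$t<\sigma\wedge\tau$ and $\zeta_t\le\gamma$,
\begin{equation}\label{eq:hazlow}
\zeta_t\dot H_t\ge(1-\gamma/2)(m-o(1)),
\end{equation}
and in particular $\dot H_t\ge m$. By \eqref{eq:psizeta},
$\exp(-2H+\sqrt m\,\zeta/(s\eps))$ is a supermartingale during this period. These
paths therefore contribute at most $\exp(-\gamma\sqrt m/(2s\eps))$ to $p$, which is
negligible.

Let $\tau''=\tau'\wedge t(\gamma)$, so that $\zeta_{\tau''}\ge\gamma^2\delta$. Fix
$u\in[\gamma,1/\gamma]$. On $\{t(u)\le\tau''<\sigma\}$, it follows from
\eqref{eq:psizeta}, \eqref{eq:approx}, \eqref{eq:hazlow} and Lemma~\ref{lem:comp}
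that $e^{-2H}f_{u,(1-\gamma)m}(\zeta)$ is a supermartingale from $\tau''$ until
$\sigma\wedge\tau$ or until $\zeta$ reaches $\gamma$. Given $\F_{\tau''}$, the
remaining paths thus contribute at most $f_{u,(1-\gamma)m}(\gamma^2\delta)$ to $p$.

Take a grid $\gamma=u_0<\dots<u_n=1/\gamma$ of mesh at most $\gamma$. Split into the
events $\{\tau'>t(\gamma)\}$, $B(u_{i-1})\setminus B(u_i)$ and $B(1/\gamma)$. Use the
last bound with $u=\gamma$ on the first event and with $u=u_i$ on the intermediate
ones. By \eqref{eq:survive} and \eqref{eq:reach}, $\liminf(-\log p)/Q$ is at least
\[
(1-2\gamma)^2\min\Bigl\{\frac{2m}{\mu\gamma},\
\min_{1\le i\le n}\Bigl(\frac{u_{i-1}^2}{2s^2}+\frac{2m}{\mu u_i}\Bigr),\
\frac1{2s^2\gamma^2}\Bigr\}.
\]
As $\gamma\to0$ this tends to the right side of \eqref{eq:goal}.

\emph{Step 3: Lower bound on $p$.} Fix $u>0$, and put $u'=u/(1-3\gamma)$ and
$u''=(1-4\gamma)u$. By \eqref{eq:reach}, the event
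$B=B(u)\setminus B(u')\in\F_{\tau'}$ has probability at least
$\exp(-(u^2/(2s^2)+o(1))Q)$. On $B$ we have
$\zeta_{\tau'}\le\gamma u'\delta\le u\delta$ and
\[
H_{\tau'}\le C\int_0^{t(u)}\frac{dt}{\gamma\zeta^0_t}=O(1/\delta)=o(Q).
\]
On $B$, the process $e^{-2H}f_{u'',(1+\gamma)m}(\zeta)$ is a submartingale from
$\tau'$ until $\sigma\wedge\tau\wedge t(u'')$. This follows from
Lemma~\ref{lem:comp}, \eqref{eq:psizeta} and \eqref{eq:approx}, since
$\zeta_t\dot H_t\le m+o(1)$ there.

Suppose that $B$ occurs and $\sigma\wedge\tau>t(u'')$. Then
$\xi_{t(u'')}>-(1+o(1))u''\delta$. By \eqref{eq:xi}, $\xi$ has risen by at least
$\gamma u\delta$ within the interval $[t(u'),t(u'')]$, whose length is bounded. This
has probability at most $C\exp(-\delta^2/(C\eps^2))=Ce^{-TQ/C}$. Consequently
\[
p(\eps)\ge P(B)\,e^{-o(Q)}f_{u'',(1+\gamma)m}(u\delta)-Ce^{-TQ/C}-P(\sigma<\infty).
\]
The last two terms are negligible, so \eqref{eq:survive} gives
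\[
\limsup_{\eps\to0}\frac{-\log p(\eps)}Q\le\frac{u^2}{2s^2}
+\frac{1+\gamma}{1-4\gamma}\cdot\frac{2m}{\mu u}.
\]
Letting $\gamma\to0$ and minimizing over $u$ proves \eqref{eq:goal}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Agmon(1982)]{Agmon}
Agmon, S. (1982). \emph{Lectures on Exponential Decay of Solutions of Second-Order
Elliptic Equations}. Princeton University Press.

\bibitem[Caballero et al.(2009)]{CLU}
Caballero, M.~E., A.~Lambert and G.~Uribe Bravo (2009). Proof(s) of the Lamperti
representation of continuous-state branching processes. \emph{Probability Surveys}
6, 62--89.

\bibitem[Christensen and Oli\'u(2026)]{CO}
Christensen, S. and F.~Oli\'u (2026). Symmetric multiplayer preemption games for
diffusions with absolutely continuous and singular stopping. arXiv:2612.01589.

\bibitem[D\'ecamps et al.(2022)]{DGM}
D\'ecamps, J.-P., F.~Gensbittel and T.~Mariotti (2022). Mixed-strategy equilibria
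in the war of attrition under uncertainty. arXiv:2210.08848.

\bibitem[Fudenberg and Tirole(1985)]{FT}
Fudenberg, D. and J.~Tirole (1985). Preemption and rent equalization in the
adoption of new technology. \emph{Review of Economic Studies} 52, 383--401.

\bibitem[Grey(1974)]{Grey}
Grey, D.~R. (1974). Asymptotic behaviour of continuous time, continuous state-space
branching processes. \emph{Journal of Applied Probability} 11, 669--677.

\bibitem[Hendricks et al.(1988)]{HWW}
Hendricks, K., A.~Weiss and C.~Wilson (1988). The war of attrition in continuous
time with complete information. \emph{International Economic Review} 29, 663--680.

\bibitem[Jagers et al.(2007)]{JKS}
Jagers, P., F.~C. Klebaner and S.~Sagitov (2007). On the path to extinction.
\emph{Proceedings of the National Academy of Sciences} 104, 6107--6111.

\bibitem[Lamperti(1967)]{Lamperti}
Lamperti, J. (1967). Continuous state branching processes. \emph{Bulletin of the
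American Mathematical Society} 73, 382--386.

\bibitem[Li and Zhou(2018)]{LZ}
Li, P.-S. and X.~Zhou (2018). Integral functionals for spectrally positive L\'evy
processes. arXiv:1809.05759.

\bibitem[Riedel and Steg(2017)]{RS}
Riedel, F. and J.-H. Steg (2017). Subgame-perfect equilibria in stochastic timing
games. \emph{Journal of Mathematical Economics} 72, 36--50.

\bibitem[Steg(2015)]{Steg}
Steg, J.-H. (2015). Symmetric equilibria in stochastic timing games.
arXiv:1507.04797, version of May 2018.

\bibitem[Steg and Thijssen(2015)]{ST}
Steg, J.-H. and J.~Thijssen (2015). Quick or persistent? Strategic investment
demanding versatility. arXiv:1506.04698. Revised in 2018 as a CRC 1283 preprint,
Bielefeld University; statement numbers refer to the arXiv version.

\end{thebibliography}
\end{document}
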